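# Localizing Global Optimizers Without Global Information: Quantum Sampling and Its Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baritompa and Stephens proved that, without global information, neither deterministic nor stochastic algorithms can guarantee that their sample points accumulate only at global optimizers. We study algorithms which may evaluate the objective on a quantum superposition of points. A point counts as a limit point when each of its neighborhoods receives infinite total sampling probability; for ordinary algorithms this is the usual notion. Suppose the $t$-th evaluation collapses the superposition with a known probability $\gamma_t$. We show that a single algorithm can localize the global optimizers of every continuous function on a cube, with probability one, if and only if $\liminf\gamma_t=0$.

We also determine how fast such an algorithm can be. Suppose there is no collapse and $T$ is nonincreasing. A localizing algorithm can reach the best fraction $\alpha$ of the domain within $T(\alpha)$ evaluations, with probability tending to one as $\alpha\to0$ on every continuous function, if and only if $\int_0^1 d\alpha/(\alpha^2T(\alpha))$ converges. In the worst case, therefore, it must be slower than pure random search. On Hölder functions with unknown constants, again with no collapse, Grover's rate can be kept for all sufficiently small $\alpha$.

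**Key Words.** Global optimization, convergence, global information, quantum algorithms, pure random search

## 1 Introduction

Some global optimization algorithms eventually spend all their effort near the global optimizers. Piyavskii's algorithm [2] does so because it is given a Lipschitz constant. Algorithms without such a parameter either return to poor regions forever, as DIRECT does [3], or risk settling in the wrong place, as methods which estimate the constant do [4].

Baritompa and Stephens [1] showed that this choice is forced. On any class of functions which allows narrow wells to be inserted, an algorithm using only local information must sample densely in order to see the optimum. It cannot be guaranteed to *localize*, that is, to have only global optimizers as limit points. Randomization does not help: the probability of localizing is arbitrarily small on some function. Malherbe and Vayatis [5] give a related density criterion for Lipschitz functions.

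Quantum evaluation is the natural next resource to try. Dürr and Høyer [7] turned Grover's search [6] into a minimization method. Bulger, Baritompa and Wood [8] used Grover's search to implement the pure adaptive search of Zabinsky and Smith [9]. That work concerns speed. We ask whether quantum evaluation removes the need for global information.

There is a simple reason to expect that it might. Suppose an algorithm explores away from its best point with probability $\theta_t^2$ at step $t$. A stochastic algorithm needs $\sum\theta_t^2=\infty$ to find every narrow well, and $\sum\theta_t^2<\infty$ to localize. A quantum algorithm accumulates the amplitudes $\theta_t$, whose sum can diverge while the sum of their squares converges.

This mechanism is known. It underlies the interaction-free measurement of Elitzur and Vaidman [10], in the efficient form due to Kwiat et al. [11], and has been applied to computation and search [12, 13]. For finite problems, Lin and Lin [14] determined the cost of avoiding dangerous queries, and Belovs and Yolcu [15] characterized the total query probability needed. Regev and Schiff [16] and Rosmanis [17] showed that a constant rate of oracle noise destroys Grover's speedup.

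In this paper we find the exact conditions for localization on the continuous functions on a cube. Let evaluation $t$ collapse the superposition with probability $\gamma_t$. Let $\tau(n)$ be the largest number of evaluations, among the first $n$, whose collapse probabilities sum to at most one. We show that almost sure localization on all these functions is possible precisely when $\tau$ is unbounded. It is compatible with reaching the best fraction $\alpha$ of the domain by a monotone deadline $T(\alpha)$ precisely when

$$\int_0^1\frac{d\alpha}{\alpha^2\,\tau(T(\alpha))}<\infty. \tag{1}$$

If (1) holds, a localizing algorithm meets the deadline with probability tending to one, uniformly in the objective. If (1) fails, every localizing algorithm has a continuous objective on which that probability has lower limit zero.

The impossibility theorem of [1] on the cube is contained in the case $\gamma_t\equiv1$. When $\gamma_t\equiv0$, the bare possibility of localizing follows quickly from the device of [11]. Our main contribution is the pair of necessary and sufficient conditions, valid for every sequence $(\gamma_t)$. Throughout, we count evaluations and no other operations.

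## 2 Definitions and Notation

Let $D=[0,1]^d$. By a *cube* we mean a closed axis-parallel cube in $D$ with nonempty interior. Objective functions $f:D\to\mathbb R$ are continuous, with minimum $f^*$ and set of minimizers $X_f^*$.

We take three notions from [1].

- A nonempty class of continuous functions is *sufficiently rich* if any member can be altered inside any open set, so as to take a prescribed value at a prescribed point of that set, without leaving the class.
- *Local information* at $z$ is anything determined by the germ of $f$ at $z$. Values and derivatives are examples.
- A point $x$ is *$\alpha$-best* if the set $\{f<f(x)\}$ has volume at most $\alpha$. For $0<\alpha<1$, the $\alpha$-best points form a set $\{f\le c\}$ of volume at least $\alpha$.

The quantum memory of an algorithm is a unit vector $\psi$ in a finite-dimensional complex inner product space.

**Definition 2.1** *A* call *is specified by a list $z_0,\dots,z_L\in D$ and unitary operators $U_0(f),\dots,U_L(f)$ on a space $W$, where $U_i(f)$ is local information at $z_i$. It acts on the memory space $\mathbb C^{L+1}\otimes W$. Let $P_i$ project onto $e_i\otimes W$, and put $O_f(e_i\otimes w)=e_i\otimes U_i(f)w$.*

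*A* hidden *call replaces $\psi$ by $O_f\psi$. An* exposed *call selects $i$ with probability $\|P_i\psi\|^2$, replaces $\psi$ by the normalization of $P_iO_f\psi$, and reveals $i$ and the germ of $f$ at $z_i$.*

We fix a *leak sequence* $\gamma_1,\gamma_2,\dots\in[0,1]$, known to the algorithm and unrelated to $f$. Call $t$ is exposed with probability $\gamma_t$, independently of the past. The algorithm may also demand that a call be exposed. An exposed call with a one-point list is an *ordinary call*.

**Definition 2.2** *A* quantum sequential sampling algorithm *starts with a random seed and the memory $1\in\mathbb C$, and alternates measurements with calls. A measurement consists of finitely many linear maps $K_s$ into finite-dimensional spaces, with $\sum K_s^*K_s=I$. It gives outcome $s$ with probability $\|K_s\psi\|^2$ and leaves the normalization of $K_s\psi$.*

*The* record *lists the measurement outcomes, which calls were exposed, and what they revealed. All choices depend only on the seed and the record so far. These choices include an* answer *$\hat x_t\in D$, named just before call $t+1$.*

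Unitary operations are measurements with one outcome. We assume the measurability needed for the probabilities below to exist, and write $P_f$ and $E_f$ for probability and expectation when the objective is $f$. The algorithms of [1] are algorithms of this kind which make only ordinary calls.

**Definition 2.3** *If $\psi$ is the memory just before call $t$, the* sampling distribution *of that call is*

$$q_t=\sum_i\|P_i\psi\|^2\,\delta_{z_i}.$$

*The* limit set *of a run is*

$$X'_f=\Big\{x\in D:\ \sum_t q_t(N)=\infty\text{ for every neighborhood }N\text{ of }x\Big\}.$$

*The run* localizes *if $X'_f=X_f^*$, and* localizes weakly *if $X'_f\subseteq X^*_f$.*

We call $q_t(N)$ the *weight* which call $t$ gives to $N$. For ordinary calls $q_t$ is the unit mass at the sample point. Then $X'_f$ is the set of subsequential limits, and Definition 2.3 is the definition in [1]. In general, if one point is drawn independently from each $q_t$, the Borel–Cantelli lemmas show that $X'_f$ is almost surely their set of subsequential limits.

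A compact set disjoint from $X'_f$ has finite total weight. In particular, $X'_f$ is never empty.

**Definition 2.4** *The* coherence count *$\tau(n)$ is the largest size of a set $I\subseteq\{1,\dots,n\}$ with $\sum_{t\in I}\gamma_t\le1$.*

We have $\tau(1)=1$, and $\tau(n+1)-\tau(n)$ is $0$ or $1$. Also, $\tau$ is unbounded if and only if $\liminf\gamma_t=0$.

A *deadline* is a nonincreasing function $T$ from $(0,1]$ to the positive integers. Put

$$T_j=T(2^{-j}),\qquad S(T)=\sum_{j\ge1}\frac{2^j}{\tau(T_j)}.$$

By monotonicity, $S(T)<\infty$ is equivalent to (1). A deadline with $S(T)<\infty$ exists if and only if $\tau$ is unbounded.

## 3 Main Results

We first construct an algorithm whenever $S(T)<\infty$. We then show that neither the condition on the leaks nor the condition on the deadline can be relaxed.

### 3.1 A Localizing Algorithm

The algorithm keeps an *incumbent* $x$, the best point at which it has made an ordinary call. The incumbent is always its answer.

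Its basic step is a *probe*, a many-point version of the device in [11]. A probe has candidates $z_1,\dots,z_L$, a level $y$, an angle $\theta\in(0,\pi/2]$ and a length $k$. An index $i\ge1$ is *good* if $f(z_i)<y$, and *bad* otherwise.

Put $z_0=x$ and $u=L^{-1/2}(e_1+\dots+e_L)$. Starting from $e_0$, the probe repeats the following steps $k$ times.

1. Rotate the plane of $e_0$ and $u$ through the angle $\theta$, from $e_0$ towards $u$.
2. Make a call which flips a fresh auxiliary bit if the index is bad.
3. Measure this bit. If it was flipped, we say that an *alarm* occurs.

After an alarm or an exposure the probe is abandoned. If it finishes, the index is measured. The probe *succeeds* if it finishes and the measured index is good.

**Lemma 3.1** *Let $v$ be the fraction of candidates which are good, and define $\phi\in[0,\pi/2]$ by $\sin\phi=\sqrt v\sin\theta$. Let $\lambda=\prod(1-\gamma_t)$, the product being over the $k$ calls assigned to the probe.*

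*(a) Each call gives weight at most $\theta^2$ to the bad indices.*

*(b) The probe succeeds with probability at least $\lambda(\sin^2k\phi-k\theta^2)$. Given success, the index is uniform among the good ones.*

*(c) If $L=1$, $\theta=\pi/(2k)$ and the candidate is good, the probe succeeds with probability $\lambda$.*

**Proof:** Before each rotation the memory has no component on bad indices. The rotation moves a unit vector by at most $\theta$, which gives (a).

For (b) we may assume $v>0$. Let $e_G$ be the normalized sum of the good basis vectors. On the branch with no alarm and no exposure, one repetition is the rotation followed by deletion of the bad components, multiplied by $\sqrt{1-\gamma_t}$. Apart from this factor, it acts on the plane of $e_0$ and $e_G$ by the contraction

$$G=\begin{pmatrix}\cos\theta&-\sin\phi\\ \sin\phi&1-v(1-\cos\theta)\end{pmatrix}.$$

Both diagonal entries lie in $[\cos\theta,1]$, as does $\cos\phi$. So $G$ is within $\theta^2/2$ of the rotation through $\phi$ in operator norm. Hence $G^k$ is within $k\theta^2/2$ of the rotation through $k\phi$.

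The probability of success is $\lambda|\langle e_G,G^ke_0\rangle|^2$, and (b) follows. In case (c), $G$ is exactly the rotation through $\theta$, so $G^ke_0=e_G$. □

We call a probe with $L=1$ and $\theta=\pi/(2k)$ a *test* of length $k$. A test never succeeds on a bad candidate, and gives such a candidate total weight at most $\pi^2/(4k)$.

Next we chain probes together. The falling levels follow [7], and the random lengths follow Boyer et al. [18].

**Lemma 3.2** *Let $J\ge2$, $R$ and $n$ be positive integers. Put $\theta=70R\,2^{J/2}/n$, and suppose $n\theta^2\le1/8$. Suppose $n$ calls are available whose leak probabilities sum to at most $1/2$. There is a search using at most these calls with the following properties, for every $f$ and every initial incumbent.*

*(a) Bad indices receive total weight at most $n\theta^2$. All other weight is on points at least as good as the current incumbent.*

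*(b) The final incumbent is $2^{1-J}$-best with probability at least $1-\eta(R)$, where*

$$\eta(R)=\frac1R+\sum_{i\ge1}\Big(\frac{31}{32}\Big)^{iR}.$$

**Proof:** Draw $L=R\,2^{J+1}$ independent uniform candidates. For $j=1,\dots,J$, phase $j$ consists of $R(J-j+1)$ probes with these candidates and angle $\theta$. Each probe uses the current incumbent's value as its level. Its length is uniform in $\{1,\dots,k_j\}$, where $k_j=\lceil4\cdot2^{j/2}/\theta\rceil$. After a success, an ordinary call is made at the point found, which becomes the incumbent.

Since $\theta\le1$, we have $k_j+1\le6\cdot2^{j/2}/\theta$. The number of calls is therefore at most

$$\frac{6R\,2^{J/2}}{\theta}\sum_{i\ge0}(i+1)2^{-i/2}\le\frac{70R\,2^{J/2}}{\theta}=n.$$

Part (a) now follows from Lemma 3.1(a).

Let $v$ be the fraction of candidates strictly better than the incumbent. Consider a probe in phase $j$ made while $v>2^{-j}$. As $\sin\theta\ge\theta/2$, we have $k_j\sin\phi\ge2$, so

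$$\frac1{k_j}\sum_{k=1}^{k_j}\sin^2k\phi\ \ge\ \frac12-\frac1{2k_j\sin\phi}\ \ge\ \frac14.$$

Also $k\theta^2\le1/8$, and $\lambda\ge1/2$ for every length. The probe thus succeeds with probability at least $1/16$. Given success, the index is uniform among the good ones, so $v$ is at least halved with probability at least $1/2$.

Hence the probability that phase $j$ starts with $v\le2^{1-j}$ and ends with $v>2^{-j}$ is at most $(31/32)^{R(J-j+1)}$. If this happens in no phase, the search ends with $v\le2^{-J}$.

The $2^{1-J}$-best points have volume at least $2^{1-J}$. By Chebyshev's inequality, more than a fraction $2^{-J}$ of the candidates are such points, except with probability $1/R$. If also $v\le2^{-J}$, one of them is no better than the incumbent. This proves (b). □

**Theorem 3.1** *Let $T$ be a deadline with $S(T)<\infty$. There is a quantum sequential sampling algorithm, using only function values, such that*

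*(a) $P_f(X'_f=X^*_f)=1$ for every continuous $f$;*

*(b) $P_f(\hat x_{T(\alpha)}\text{ is }\alpha\text{-best})\to1$ as $\alpha\to0$, uniformly over continuous $f$.*

*In particular, an algorithm satisfying (a) exists whenever $\liminf\gamma_t=0$.*

**Proof:** *Choice of calls.* Since $S(T)<\infty$, the coherence count is unbounded. For $m\ge0$ let $t_m$ be the first time at which $\tau(t_m)=2^{m+2}$.

For $m\ge1$, take a set of $2^{m+2}$ calls up to time $t_m$ with total leak at most one. At most $\tau(t_{m-1})=2^{m+1}$ of them occur by time $t_{m-1}$, so at least $2^{m+1}$ lie in $(t_{m-1},t_m]$. Let $I_m$ consist of the $2^m$ of these with the smallest leak probabilities. Their total leak is at most $1/2$.

*Choice of parameters.* For large $j$ define $m(j)$ by

$$2^{m(j)+2}\le\tau(T_j)<2^{m(j)+3}.$$

Then $m(j)\to\infty$ and $t_{m(j)}\le T_j$. Let $J_m$ be the largest of $\lfloor m/2\rfloor$ and the numbers $j+2$ with $m(j)=m$. Then

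$$\sum_m2^{J_m-m}\le\sum_m2^{-m/2}+32\,S(T)<\infty.$$

So there are integers $R_m\to\infty$ with $\sum R_m^22^{J_m-m}<\infty$. For $J=J_m$, $R=R_m$ and $n=2^{m-1}$, the quantity $n\theta^2$ in Lemma 3.2 is

$$\beta_m=9800\,R_m^2\,2^{J_m-m}.$$

Choose $m_0\ge4$ such that $\beta_m\le1/8$ for all $m\ge m_0$.

*The algorithm.* List the dyadic cubes as $Q_1,Q_2,\dots$. Give $Q_i$ a counter $\kappa_i$, initially equal to $i$. Fix a sequence $i(m)$ which takes every positive integer value infinitely often. Stage $m\ge m_0$ uses the calls in $I_m$ as follows.

1. Run the search of Lemma 3.2 with the parameters above.
2. Put $i=i(m)$ and draw $z$ uniformly from $Q_i$. Test $z$ with length $2^{m-2}$ and level $f(x)+1/\kappa_i$. On success, make an ordinary call at $z$ and increase $\kappa_i$ by one.

This takes at most $2^m$ calls. Every unused call is an ordinary call at the incumbent. The first call is at an arbitrary point.

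*Proof of (b).* Let $2^{-j-1}<\alpha\le2^{-j}$ with $j$ large, and put $m=m(j)$. Stage $m$ ends by time $T_j\le T(\alpha)$, and $2^{1-J_m}<\alpha$. So $\hat x_{T(\alpha)}$ is $\alpha$-best with probability at least $1-\eta(R_m)$, which tends to one.

*Proof of (a).* Each set $\{f<f^*+\epsilon\}$ has positive volume. By (b), the incumbent's value tends to $f^*$ in probability. Being monotone, it does so almost surely.

Fix $\epsilon>0$. Eventually the incumbent's value is below $f^*+\epsilon/2$. In later stages, weight on $\{f\ge f^*+\epsilon\}$ has only two sources.

The first is bad indices. Their total weight over the whole run is at most

$$\sum_{m\ge m_0}(\beta_m+\pi^22^{-m})<\infty.$$

The second is an execution of step 2 with a good candidate and with $\kappa_i<2/\epsilon$. Given the past, such an execution raises its counter with probability at least $1/2$, by Lemma 3.1(c). Since $\kappa_i\ge i$, only finitely many such raises are possible. So almost surely there are finitely many such executions.

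Thus $\{f\ge f^*+\epsilon\}$ has finite total weight. Letting $\epsilon\to0$ along a sequence gives $X'_f\subseteq X_f^*$ almost surely.

Conversely, suppose $Q_i$ contains a minimizer. For each $\kappa$, the set $Q_i\cap\{f<f^*+1/\kappa\}$ has positive volume. While $\kappa_i=\kappa$, each test in $Q_i$ therefore succeeds with probability bounded away from zero. Almost surely the counter is raised infinitely often, and infinitely many ordinary calls are made in $Q_i$. Every neighborhood of a minimizer contains such a cube, so $X_f^*\subseteq X_f'$. □

### 3.2 Limitations

The arguments of [1] insert a well where the algorithm is unlikely ever to look. For a quantum algorithm a small total weight can still reveal the well, so we need to measure how much it reveals.

Call a sequence $(b_t)$ *admissible* if $0\le b_t\le1$ and $\sum\gamma_tb_t^2\le1$. Every admissible sequence satisfies

$$\sum_{t\le n}b_t^2\le\tau(n)+1\le2\tau(n). \tag{2}$$

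Indeed, maximizing the left side is a linear program in the $b_t^2$. At an optimal vertex at most one coordinate is fractional, and at most $\tau(n)$ coordinates equal one.

A *halting rule* decides from the seed and the record, just before each call, whether to end the run. After halting we put $q_t=0$. The next lemma uses the inner product method of [19, 20]. The leaks enter through admissibility.

**Lemma 3.3** *Let $A\subseteq D$ be closed and let $f=g$ on $D\setminus A$. Fix an algorithm and a halting rule, and put $a_t=(E_f\,q_t(A))^{1/2}$. There is an admissible sequence $(b_t)$ such that*

$$|P_f(\mathcal E)-P_g(\mathcal E)|^2\le4\sum_{t\le n}a_tb_t$$

*for every $n\le\infty$ and every event $\mathcal E$ determined by the seed and the halted record before call $n+1$.*

**Proof:** Fix the seed. For a finite record $r$, let $\psi_f(r)$ be the memory obtained by applying the operators along $r$ without normalizing. Here a call contributes $\sqrt{1-\gamma}\,O_f$ or $\sqrt\gamma\,P_iO_f$, where $\gamma\in\{\gamma_t,1\}$ is its exposure probability. The probability of $r$ is $\|\psi_f(r)\|^2$. At each time only finitely many records are possible under $f$ or $g$.

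Call a record *clean* if no point of $A$ has been exposed. Since $f$ and $g$ have the same germs outside $A$, the algorithm makes the same choices for both along a clean record. We follow the quantity

$$F=\sum_{r\text{ clean}}\langle\psi_f(r),\psi_g(r)\rangle,$$

in which halted records are retained unchanged. Initially $F=1$, and measurements preserve $F$.

Consider a call following a clean record, with vectors $\psi=\psi_f(r)$ and $\psi'=\psi_g(r)$. Let $\Pi$ be the sum of the $P_i$ with $z_i\in A$. The operators $O_f$ and $O_g$ commute with $\Pi$ and agree on its kernel. The clean continuations of $r$ therefore contribute

$$\langle(I-\Pi)\psi,(I-\Pi)\psi'\rangle+(1-\gamma)\langle O_f\Pi\psi,O_g\Pi\psi'\rangle.$$

This differs from $\langle\psi,\psi'\rangle$ by at most $2\|\Pi\psi\|\,\|\Pi\psi'\|$.

Let $b_t^2$ be the sum of $\|\Pi\psi_g(r)\|^2$ over the clean records which lead to call $t$, averaged over the seed. Then $b_t\le1$. Moreover, $\gamma_tb_t^2$ is at most the probability under $g$ that call $t$ is the first to expose a point of $A$. So $(b_t)$ is admissible.

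Let $n$ be finite, and let $\rho$ be the average over the seed of $\sum_r\|\psi_f(r)\|\,\|\psi_g(r)\|$, taken just before call $n+1$. This sum is at least $|F|$, so the Cauchy–Schwarz inequality gives

$$\rho\ge1-2\sum_{t\le n}a_tb_t.$$

The number $\rho$ is the Hellinger affinity of the two laws. Their total variation distance therefore has square at most $1-\rho^2\le2(1-\rho)$, as required. The case $n=\infty$ follows by approximating events by events of finite horizon. □

We use one halting rule twice. Given $f$, a cube $B$ and a number $M$, the *budget rule* halts before call $t$ if $\sum_{s\le t}q_s(B)>M$. The $q_s$ in this rule are computed from the record as though the objective were $f$, and are taken as zero on records impossible under $f$.

Under $f$, the rule halts exactly those runs which would give $B$ total weight more than $M$. The halted algorithm satisfies $\sum_tE_f\,q_t(B)\le M$.

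The first limitation extends Theorem 3.4 of [1] on the cube, and its proof follows the induction used there.

**Theorem 3.2** *Suppose $\liminf\gamma_t>0$. For every quantum sequential sampling algorithm, every sufficiently rich class $\mathcal F$ and every $\epsilon>0$, there is an $f\in\mathcal F$ with $P_f(X'_f\subseteq X^*_f)<\epsilon$.*

**Proof:** Let $Y'$ be the set of subsequential limits of the exposed points. It is determined by the seed and the record. Given the past, call $t$ exposes a point of a set $N$ with probability between $\gamma_tq_t(N)$ and $q_t(N)$.

Lévy's form of the Borel–Cantelli lemma [21] says that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. Applying it to a countable base of open sets gives $Y'=X'_f$ almost surely under $P_f$.

Suppose the probability of weak localization is at least $\epsilon$ throughout $\mathcal F$. Take disjoint cubes $B_1,\dots,B_n$ with $n>2/\epsilon$. Let $\mathcal E_i$ be the event $\emptyset\ne Y'\subseteq B_1\cup\dots\cup B_i$. We construct $f_i\in\mathcal F$ with

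$$P_{f_i}(\mathcal E_i)\ge i\epsilon/2, \tag{3}$$

which is impossible for $i=n$. Any member of $\mathcal F$ serves as $f_0$.

Suppose $f_i$ has been found. On $\mathcal E_i$, the cube $B_{i+1}$ almost surely has finite total weight. Apply the budget rule for $f_i$ and $B_{i+1}$, and let $\mathcal E$ be the event that $\mathcal E_i$ occurs without halting. For $M$ large enough,

$$P_{f_i}(\mathcal E)\ge P_{f_i}(\mathcal E_i)-\epsilon/4.$$

Among any $K$ disjoint cubes in $B_{i+1}$, there is one, $A$, with $\sum a_t^2\le M/K$. By richness there is an $f_{i+1}\in\mathcal F$ which equals $f_i$ outside $A$ and has all its minimizers in $A$.

The coherence count is bounded, say by $\bar\tau$. Lemma 3.3 and (2) give

$$|P_{f_i}(\mathcal E)-P_{f_{i+1}}(\mathcal E)|^2\le4\sqrt{2\bar\tau M/K}.$$

For large $K$ it follows that $P_{f_{i+1}}(\mathcal E_i)\ge P_{f_i}(\mathcal E_i)-\epsilon/2$. The event $\emptyset\ne Y'\subseteq B_{i+1}$ is disjoint from $\mathcal E_i$, and has probability at least $\epsilon$ under $f_{i+1}$. Adding the two probabilities gives (3) for $i+1$. □

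We now turn to speed. The key point is that each dyadic scale of $\alpha$ must be paid for with a separate part of the total weight.

**Lemma 3.4** *Let $S(T)=\infty$. Suppose an algorithm almost surely localizes weakly on $f$, and let $B$ be a cube disjoint from $X_f^*$. For each cube $A\subseteq B$, let $g_A$ be a continuous function equal to $f$ outside $A$. Then for every $p>0$ there are arbitrarily large $j$, and cubes $A\subseteq B$ of volume $2^{1-j}$, such that*

$$P_{g_A}(\hat x_{T_j}\in A)<p.$$

**Proof:** Suppose instead that this probability is at least $p$ for all large $j$ and all such cubes. Choose $M$ so that the budget rule for $f$ and $B$ halts with probability less than $p/4$ under $f$. For the halted algorithm put $w_t=E_f\,q_t(B)$, so that $\sum w_t\le M$. Define

$$\Phi(n)=\max_{(b_t)\text{ admissible}}\ \sum_{t\le n}\sqrt{w_t}\,b_t.$$

For large $j$, the cube $B$ contains disjoint cubes $A_1,\dots,A_K$ of volume $2^{1-j}$, with $K\ge c_B2^j$ for a constant $c_B>0$. Let $\mathcal E_i$ be the event that the run halts before making call $T_j$, or has $\hat x_{T_j}\in A_i$. Under $g_{A_i}$ this event has probability at least $p$. Under $f$, its probability averaged over $i$ is at most $p/4+1/K\le p/2$.

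Let $a_{t,i}$ and $b_{t,i}$ be the sequences of Lemma 3.3 for $f$ and $g_{A_i}$. We have $\sum_ia_{t,i}^2\le w_t$. The sequence $\bar b_t=(K^{-1}\sum_ib_{t,i}^2)^{1/2}$ is admissible. Averaging Lemma 3.3 over $i$ and using the Cauchy–Schwarz inequality gives

$$\frac{p^2}{4}\le\frac4K\sum_i\sum_{t\le T_j}a_{t,i}b_{t,i}\le\frac4{\sqrt K}\sum_{t\le T_j}\sqrt{w_t}\,\bar b_t.$$

Thus there is a $c>0$ with $\Phi(T_j)\ge c\,2^{j/2}$ for all large $j$.

Let $s_j\le T_j$ be the first time at which $\Phi$ is at least $c\,2^{j/2}$. The function $\Phi$ is nondecreasing, with steps of size at most one. So for large $j$,

$$\Phi(s_j)-\Phi(s_{j-1})\ge c\,2^{j/2}(1-2^{-1/2})-1\ge\frac c4\,2^{j/2}.$$

On the other hand, take a sequence attaining $\Phi(s_j)$. Its terms up to time $s_{j-1}$ contribute at most $\Phi(s_{j-1})$. Bounding the remaining terms by the Cauchy–Schwarz inequality and (2), we get

$$\big(\Phi(s_j)-\Phi(s_{j-1})\big)^2\le2\tau(T_j)\sum_{s_{j-1}<t\le s_j}w_t.$$

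Therefore

$$\sum_{s_{j-1}<t\le s_j}w_t\ge\frac{c^2}{32}\cdot\frac{2^j}{\tau(T_j)}.$$

These time intervals are disjoint. Summing over $j$ contradicts $\sum w_t\le M$. □

The lemma gives a different objective at each scale. We now combine them into one.

**Theorem 3.3** *Let $T$ be a deadline with $S(T)=\infty$. Suppose a quantum sequential sampling algorithm almost surely localizes weakly on every continuous function. Then there is a continuous function $g$ such that*

$$\liminf_{\alpha\to0}P_g(\hat x_{T(\alpha)}\text{ is }\alpha\text{-best})=0.$$

**Proof:** We construct continuous functions $f_k$ and nested cubes $C_k$, with $f_k$ equal to its minimum throughout $C_k$. Start with $f_1=0$ and $C_1=D$.

Given $f_k$, take disjoint cubes $B$ and $B'$ in the interior of $C_k$. Subtract from $f_k$ a nonnegative continuous bump of height $2^{-k}$ supported in $B'$, and call the result $f$. The minimizers of $f$ lie in $B'$.

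For a cube $A\subseteq B$, let $A'$ be the concentric cube with three quarters of its volume. Choose a continuous $h_A$ with values in $[0,2^{1-k}]$ which vanishes outside $A$ and equals $2^{1-k}$ on $A'$. Put $g_A=f-h_A$.

Lemma 3.4 gives $j_k\ge k$ and a cube $A_k\subseteq B$ of volume $2^{1-j_k}$ such that, with $f_{k+1}=g_{A_k}$ and $n=T_{j_k}$,

$$P_{f_{k+1}}(\hat x_n\in A_k)<1/k. \tag{4}$$

The function $f_{k+1}$ equals its minimum on $A_k'$. Among $K$ disjoint cubes in $A'_k$, one receives expected weight at most $n/K$ during the first $n$ calls on $f_{k+1}$. Call it $C_{k+1}$. Apply Lemma 3.3 with no halting and $b_t\le1$. For $K$ large enough, no alteration of $f_{k+1}$ inside $C_{k+1}$ changes the probability in (4) by more than $1/k$.

Since $0\le f_k-f_{k+1}\le2^{1-k}$, the $f_k$ decrease uniformly to a continuous function $g$. It equals $f_{k+1}$ outside $C_{k+1}$, so

$$P_g(\hat x_{T_{j_k}}\in A_k)<2/k.$$

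Outside $A_k$ we have $g\ge f_k^*-2^{-k}$. On $A_k'$, whose volume exceeds $2^{-j_k}$, we have $g\le f_k^*-2^{1-k}$. Hence every $2^{-j_k}$-best point of $g$ lies in $A_k$, and the theorem follows. □

## 4 Examples

When $\gamma_t\equiv1$, every call has a definite sample point, and Theorem 3.2 gives the conclusion of [1]. The same conclusion holds for any constant $\gamma_t\equiv\gamma>0$, however small, even with a perfect quantum memory.

When $\gamma_t\equiv0$, we have $\tau(n)=n$. Consider the deadlines

$$T(\alpha)=\big\lceil\alpha^{-1}\ln^b(e/\alpha)\big\rceil,\qquad b\ge0.$$

By Theorems 3.1 and 3.3, such a deadline is compatible with localization on all continuous functions exactly when $b>1$. Pure random search finds an $\alpha$-best point with any fixed probability below one in $O(\alpha^{-1})$ calls, and the method of [7] needs $O(\alpha^{-1/2})$. Both deadlines make (1) diverge. So a localizing algorithm loses the whole of Grover's speedup, and slightly more, on some continuous function along a sequence $\alpha\to0$.

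When $\gamma_t=t^{-c}$ with $0<c\le1$, infinitely many calls are exposed, but $\tau(n)$ still grows like $n^c$. Localization remains possible. A deadline of order $(\alpha^{-1}\ln^b(e/\alpha))^{1/c}$ can be met exactly when $b>1$.

The effect can also be stated through observed events. Omit step 2 from the algorithm of Theorem 3.1, and choose $m_0$ with $\sum_{m\ge m_0}\beta_m\le\epsilon$. The incumbent's value still tends to $f^*$ almost surely. Ordinary calls are made only at the incumbent or at better points. Every other call is followed by a measurement which raises an alarm if a worse point was evaluated. With probability at least $1-\epsilon$, no alarm occurs during the entire infinite run. In this sense the algorithm is a descent method which converges to the global minimum of every continuous function.

## 5 Extensions

The function constructed in Theorem 3.3 may have a very poor modulus of continuity. On Hölder functions the loss of speed can be confined to an initial period. The algorithm need not know the exponent or the constant.

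**Theorem 5.1** *Let $\gamma_t\equiv0$ and $0<p<1$. There are a constant $C$ and an algorithm, using only function values, with the following properties. It localizes almost surely on every continuous function. For every Hölder continuous $f$ there is an $\alpha_f>0$ such that*

$$P_f\big(\hat x_{\lceil C/\sqrt\alpha\,\rceil}\text{ is }\alpha\text{-best}\big)\ge p\qquad\text{for all }\alpha<\alpha_f.$$

**Proof:** We use the result of Dürr and Høyer [7], with a bounded number of repetitions. It finds the best of $L$ listed points with probability at least $(1+p)/2$, using $O(\sqrt L)$ calls, all to points of the list.

Take the algorithm of Theorem 3.1 for any deadline with $S(T)<\infty$. Here $t_m=2^{m+2}$, and we may take $I_m$ to be the first half of $(t_{m-1},t_m]$. This leaves $2^m$ free calls after stage $m$. For large $m$ we use them as follows.

Cut $D$ into $\lfloor2^{m/(3d)}\rfloor^d$ equal cubes. Test the center of each with length $\lceil2^{m/2}\rceil$ and level $f(x)+1/m$. By Lemma 3.1(c), exactly the good centers pass. The tests take $O(2^{5m/6})$ calls and give the bad centers total weight $O(2^{-m/6})$. Let $V_m$ be the union of the cubes which pass.

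Now draw $L_m=\lfloor c\,4^m\rfloor$ independent uniform points and discard those outside $V_m$. Apply [7] to the remaining points together with $x$, and make an ordinary call at the result. For a small enough $c=c(p)>0$ this fits into the free calls.

The weights on bad centers are summable over $m$. All other new weight lies in $V_m\cup\{x\}$. By uniform continuity, the supremum of $f$ on this set tends almost surely to $f^*$. So the algorithm still localizes.

If $f$ is Hölder continuous, its oscillation on each small cube is below $1/m$ for all large $m$. Then $V_m$ contains $\{f<f(x)\}$, and no point better than $x$ is discarded. The incumbent at time $t_m$ is therefore $\alpha$-best with probability at least $(1+p)/2-e^{-\alpha L_m}$.

Take the largest $m$ with $t_m\le C/\sqrt\alpha$. For small $\alpha$, the product $\alpha L_m$ is at least a fixed positive multiple of $C^2$. A sufficiently large $C$ gives the result. □

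Section 4 used pure random search as the standard of comparison. It was conjectured in [1] that its $\ln(1-p)/\ln(1-\alpha)$ points are also necessary for a stochastic algorithm to see an $\alpha$-best point with probability $p$. The usual hidden-well averaging argument confirms this for the standard smoothness classes on the cube.

**Proposition 5.1** *Suppose $\mathcal F$ contains $f-h$ for some continuous $f$ and every smooth $h\ge0$. Let $0<\alpha<1$. For any algorithm making only ordinary calls, the infimum over $\mathcal F$ of the probability that one of its first $n$ sample points is $\alpha$-best is at most $1-(1-\alpha)^n$.*

**Proof:** Partition $D$ into $K$ slabs of equal volume, and choose $k=\lfloor\alpha K\rfloor+1$ of them at random. The first $n$ points sampled on $f$ avoid the chosen slabs with probability at least $\binom{K-n}{k}/\binom Kk$. Some fixed choice of slabs is avoided with at least this probability.

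Take a smooth $h\ge0$ supported in the interiors of those slabs, with $f-h<f^*$ on a set of volume greater than $\alpha$. A run which avoids the slabs is the same on $f$ and on $f-h$, and samples no $\alpha$-best point of $f-h$. As $K\to\infty$, the ratio above tends to $(1-\alpha)^n$. □

## 6 Summary and Conclusions

For continuous functions on a cube, whether localization needs global information depends on how the objective can be evaluated. If the probability that an evaluation reveals its point stays bounded away from zero, the limitation of Baritompa and Stephens holds even for quantum algorithms. Otherwise one algorithm localizes almost surely on every continuous function. Condition (1) says exactly which deadlines such an algorithm can meet.

The positive results require an objective which can be compared exactly with a given level in superposition, and a quantum memory which is reliable between calls. They give no stopping rule that certifies the global optimum.

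Two questions remain. The first is the exact analogue of (1) when function values can only be estimated by a coherent simulation. The second is which smoothness classes allow the total excess $\sum_t\int(f-f^*)\,dq_t$ to be kept finite when no bounds on derivatives are known.
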